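# Strong faithfulness and causal screening in submodular point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal screening removes an edge whenever it finds a local independence, so it relies on causal influences not cancelling. We rule out such cancellation in point processes whose intensities are increasing and submodular in the past events. This nonparametric class contains the Hawkes processes with bounded nonnegative kernels and increasing concave links. It allows feedback and any finite number of unobserved processes.

For processes started from an empty history, we prove two inequalities for one observable contrast of hazards. If the observed intensities are bounded, the contrast bounds a discounted causal effect from above. Every $\mu$-connecting walk with positive baselines, strong edges and saturation at or below its colliders gives an explicit lower bound on the contrast. With bounded intensities and indegrees, this lower bound does not depend on the size of the network.

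It follows that ancestral faithfulness holds when baselines are positive and edges act without dead time, and that faithfulness holds when the observed intensities also saturate strictly. Neither submodularity nor saturation can be dropped. We also obtain finite-sample guarantees for screening from independent replicates, without assuming any form of faithfulness.

## 1 INTRODUCTION

Constraint-based causal learning rests on faithfulness. In Bayesian networks this property is typical (Meek, 1995; Boeken et al., 2024), but it does not give uniform guarantees, because a large effect may leave an arbitrarily small dependence (Robins et al., 2003). The usual remedy is to assume *strong* faithfulness, which is a lower bound on the dependences predicted by the graph (Zhang and Spirtes, 2003). That assumption concerns the whole system at once, and in Gaussian models it fails on a large part of the parameter space (Uhler et al., 2013).

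Dynamical systems pose the same problem. The algorithms of Meek (2014) and Mogensen et al. (2018) assume faithfulness of local independence, and Mogensen (2023) studies a hierarchy of weaker assumptions. Mogensen (2020) showed that *ancestral* faithfulness makes inexpensive screening algorithms sound, given an independence oracle. That paper conjectured that linear Hawkes processes are ancestrally faithful, on the grounds that purely excitatory influences should not cancel.

We show that excitation alone is not enough, and that excitation with diminishing returns is. We assume that every intensity, observed or not, is increasing and submodular in the past. We compare the hazard of $\beta$ when the processes in $C$ have been silent with its hazard when $\alpha$ has been silent too. For a process started from an empty history, this gives a number $\theta(\alpha,\beta\mid C)$ with the following properties.

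1. If the observed intensities are bounded, $\theta$ bounds the discounted effect on $\beta$ of ablating $\alpha$ while $C$ is ablated, whatever the hidden confounding (Theorem 10).
2. A single $\mu$-connecting walk, with lower bounds on its baselines, edges and saturation, gives an explicit lower bound on $\theta$ (Theorem 12). Strong faithfulness thus follows from conditions on individual intensities.
3. Given independent replicates, $\theta$ can be estimated at the parametric rate without fitting an intensity (Theorem 16). Suppose that intensities and indegrees are bounded and that parent edges arise from short, strong paths. Then screening $n$ observed processes needs $O(\log n)$ replicates for conditioning sets of bounded size, and polynomially many for arbitrary conditioning sets (Corollary 17).

Earlier guarantees for excitatory processes mostly concern Hawkes models. Chen et al. (2017) screen edges by marginal cross-covariances. Mossel and Sridhar (2026) detect direct interactions in sparse, partially observed linear networks from the jumps of the kernels at zero. Jin and Huang (2026) recover latent structure under rank faithfulness. For testing local independence, Thams and Hansen (2024) use expansions of the intensity, and Christgau et al. (2023) give a nonparametric test that requires sufficiently accurate nuisance estimates.

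Our main tool, Lemma 19, is a history-dependent version of a theorem of Liggett (2006, Theorem 1.13) on spin systems with increasing submodular birth rates. Liggett's work follows that of van den Berg et al. (2006). Wellman and Henrion (1993) related product synergy to the sign of the dependence induced by a common effect. Positivity has also been used to prove faithfulness of undirected models (Fallat et al., 2017), to learn ferromagnets with hidden variables (Bresler et al., 2018), and to sign confounding bias (VanderWeele and Robins, 2010). Our contribution is the pair of inequalities above and their consequences.

The proofs are collected in the supplementary material.

## 2 SUBMODULAR POINT PROCESSES

Let $V$ be finite and $E=(0,T]\times V$. An *event* $e=(t_e,v)\in E$ is a time together with a node. A *configuration* $x$ is a finite counting measure on $E$, with $|x|$ points. The empty configuration is $0$, and $x+a$ is $x$ with the event $a$ added. Put
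$$D_af(x)=f(x+a)-f(x).$$
We call $f$ *increasing* if $D_af\ge0$ for all $a$, and *submodular* if $D_aD_bf\le0$ for all $a,b$. In the latter case $f(x+y)-f(x)$ is decreasing in $x$ for every configuration $y$.

A *mechanism* is a measurable function $F(e,x)\ge0$ that depends only on the points of $x$ strictly before $t_e$ and satisfies $F(e,x)\le c(1+|x|)$ for some constant $c$. We also write $F^v_t(x)=F((t,v),x)$. A mechanism determines the law of a point process $N$, started from an empty history, with intensities $\lambda^v_t=F^v_t(N)$. We observe the coordinates in a set $O\subseteq V$.

**Definition 1 (Submodular system).** The system is *submodular* if $F(e,\cdot)$ is increasing and submodular for every $e$.

Increasing submodular functions are closed under sums and under composition with increasing concave functions. The class therefore contains the Hawkes processes
$$\lambda^v_t=\varphi_v\Big(\sum_{u\in V}\int_{(0,t)}g^{vu}(t-s)\,\mathrm dN^u_s\Big)\tag{1}$$
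with bounded kernels $g^{vu}\ge0$ and increasing concave links $\varphi_v\ge0$. The linear case is $\varphi_v(y)=\mu_v+y$. The class also contains contagion models such as $\lambda^v_t=\mu_v+\sum_uw_{vu}1\{N^u_{t-}>0\}$ with nonnegative coefficients. Definition 1 requires no smoothness, time homogeneity or Markov property.

### 2.1 ABLATIONS AND THE CAUSAL GRAPH

The *causal graph* has the edge $u\to v$ if some $F^v_t$ depends on the $u$-events. It may have cycles and loops. The *parent graph* on $O$ has the edge $\alpha\to\beta$, for $\alpha\neq\beta$, if the causal graph has a directed path from $\alpha$ to $\beta$ with no interior node in $O$ (Mogensen, 2020).

To *ablate* $C\subseteq V$ is to replace $F^v_t$ by $1\{v\notin C\}F^v_t$. Let $\mathrm E_C$ denote expectation under this intervention. For $\alpha\notin C$ write $C\alpha=C\cup\{\alpha\}$, and define the *ablation effect*
$$\Delta(t)=\mathrm E_C\,F^\beta_t(N)-\mathrm E_{C\alpha}\,F^\beta_t(N).\tag{2}$$
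This is the rate of $\beta$-events lost by ablating $\alpha$ when $C$ is already ablated. If $\beta\in C$, one may think of the $\beta$-events as being counted but having no consequences.

### 2.2 LOCAL INDEPENDENCE

Let $\mathcal F^C_t$ be generated by the $C$-events up to time $t$.

**Definition 2 (Local independence).** For $\alpha\notin C$, we write $\alpha\not\to\beta\mid C$ if, for almost every $t$,
$$\mathrm E(\lambda^\beta_t\mid\mathcal F^{C\alpha}_t)=\mathrm E(\lambda^\beta_t\mid\mathcal F^C_t)\quad\text{a.s.}$$

Local independence between sets, as in Mogensen (2020), implies these statements for their elements by the tower property. It therefore suffices to prove faithfulness for single nodes $\alpha$ and $\beta$.

## 3 GRAPH THEORY AND FAITHFULNESS

An interior position of a walk is a *collider* if both adjacent edges point into it, and a *noncollider* otherwise. The set $\mathrm{an}(C)$ consists of $C$ and all nodes with a directed path to $C$.

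**Definition 3 ($\mu$-separation; Mogensen and Hansen, 2020).** A nontrivial walk from $\alpha\notin C$ to $\beta$ is *$\mu$-connecting given $C$* if its last edge points into $\beta$, its colliders lie in $\mathrm{an}(C)$, and its noncolliders lie outside $C$. If there is no such walk, we write $\alpha\perp_\mu\beta\mid C$.

The following global Markov property is due to Didelez (2008) and Mogensen et al. (2018). We include a proof for our setting.

**Proposition 4.** For any mechanism, $\alpha\perp_\mu\beta\mid C$ implies $\alpha\not\to\beta\mid C$.

The system is *faithful on $O$* if the converse holds for all $\alpha,\beta\in O$ and $C\subseteq O\setminus\{\alpha\}$. It is *ancestrally faithful* if $\alpha\not\to\beta\mid C$ always excludes a $\mu$-connecting directed path from $\alpha$ to $\beta$ given $C$.

**Definition 5 (Connection).** A *connection* from $\alpha$ to $\beta$ given $C$ is a $\mu$-connecting walk together with, for each collider, a directed path from that collider which meets $C$ exactly in its last node. These last nodes are the *sinks*. The path is trivial if the collider is in $C$. The *size* $L$ of the connection is the length of the walk plus twice the total length of the paths.

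**Definition 6 (Strong connection).** Let $\kappa>0$, $\delta\ge0$ and $0<\tau\le T$. A connection is *$(\kappa,\delta,\tau)$-strong* if the following hold for all $t\le\tau$ and all events $a,b$ before time $t-\delta$.

- **(i)** $F^v_t(0)\ge\kappa$ for each of its nodes $v$.
- **(ii)** $D_aF^v_t(0)\ge\kappa$ for each of its edges $u\to v$, if $a$ is a $u$-event.
- **(iii)** $D_aD_bF^\gamma_t(0)\le-\kappa$ for each sink $\gamma$, if $a$ and $b$ occur at nodes from which the connection has an edge into $\gamma$.

Each condition involves one intensity, evaluated after at most two events. Condition (iii) is void for walks without colliders.

**Definition 7 (Regular, saturating).** The system is *regular* if there is a $\tau$ such that, for every $\delta>0$, some $\kappa>0$ satisfies (i) and (ii) for all nodes and edges of the causal graph. A node $\gamma$ is *saturating* if (iii) holds in the same sense for all its parents.

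The Hawkes process (1) is regular if the links are strictly increasing, $\varphi_v(0)>0$, and every nonzero kernel is continuous and positive on some interval $(0,\tau]$. A node of such a process is saturating if its link is strictly concave.

## 4 MAIN RESULTS

Let $\sigma_C$ be the time of the first $C$-event, with $\sigma_C=\infty$ if there is none. For fixed $\beta$, put
$$p_C(t)=\mathrm P(\sigma_C\ge t)>0,\qquad h_C(t)=\mathrm E(\lambda^\beta_t\mid\sigma_C\ge t).$$

**Definition 8 (Silence contrast).** For $\alpha\notin C$,
$$\theta(\alpha,\beta\mid C)=\int_0^Tp_C(t)\,p_{C\alpha}(t)\,\big(h_C(t)-h_{C\alpha}(t)\big)\,\mathrm dt.$$

**Proposition 9.** For any mechanism, $\alpha\not\to\beta\mid C$ implies $\theta(\alpha,\beta\mid C)=0$.

The contrast inspects only one history of $C$, the empty one. The next results show that this history is informative in a submodular system.

### 4.1 A BOUND ON CAUSAL EFFECTS

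**Theorem 10.** In a submodular system, let $\alpha\notin C$. For every $t\in(0,T]$ we have $\Delta(t)\ge0$ and $h_C(t)\ge h_{C\alpha}(t)$, and the second inequality is strict whenever the first is. If the intensities of the nodes in $C\alpha$ are bounded by $M$, then
$$\int_0^T\exp\big(-(2|C|+1)Mt\big)\,\Delta(t)\,\mathrm dt\;\le\;\theta(\alpha,\beta\mid C).\tag{3}$$

The bound does not depend on the number of hidden processes, their graph or their strength. It needs no regularity and no lower bound on any edge.

Theorem 10 also answers the conjecture of Mogensen (2020). Call $\inf\{s:g^{vu}(s)>0\}$ the *delay* of the edge $u\to v$.

**Corollary 11.** Consider a linear Hawkes process with continuous kernels and positive baselines. If there is a $\mu$-connecting directed path from $\alpha$ to $\beta$ given $C$ whose delays sum to less than $T$, then $\alpha\not\to\beta\mid C$ fails.

The restriction on delays is needed. In the chain $\alpha\to\gamma\to\beta$ with both delays in $(T/2,T)$, the intensity $\lambda^\beta$ is independent of $N^\alpha$ on $(0,T]$.

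### 4.2 STRONG FAITHFULNESS

**Theorem 12.** In a submodular system, suppose that there is a $(\kappa,\delta,\tau)$-strong connection of size $L$ from $\alpha$ to $\beta$ given $C$. Let $U\subseteq V$ contain $C$, the nodes of the connection, and the parents of the latter nodes. Let $\Lambda$ satisfy
$$\sum_{v\in U}F^v_t(x)\le\Lambda$$
for all $t\le\tau$ and all $x$ with at most one $U$-event. Put $t_0=\min(\tau,1/\Lambda)$. Then
$$\theta(\alpha,\beta\mid C)\;\ge\;\frac{\big(\kappa\,(t_0-L\delta)_+\big)^{L+1}}{27^{L+2}\,(L+1)!}.\tag{4}$$

The choice $U=V$ always gives a finite $\Lambda$. If the intensities are bounded by $M$, one may take the smallest admissible $U$ and $\Lambda=M|U|$. The rest of the network then does not enter (4).

**Corollary 13.** A regular submodular system is ancestrally faithful. If every node in $O$ is also saturating, then for all $\alpha,\beta\in O$ and $C\subseteq O\setminus\{\alpha\}$,
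$$\alpha\perp_\mu\beta\mid C\iff\alpha\not\to\beta\mid C\iff\theta(\alpha,\beta\mid C)=0.$$

Faithfulness is not an artifact of the empty initial history.

**Proposition 14.** Let $F$ be a bounded, shift-invariant submodular mechanism on $\mathbb R\times V$ with finite memory. Let $N$ be a stationary process with this mechanism, and define local independence using the entire past. If $F$ is regular, then $N$ is ancestrally faithful. If every node in $O$ is also saturating, then $N$ is faithful on $O$.

### 4.3 TWO COUNTEREXAMPLES

**Proposition 15.** For each $\varepsilon\ge0$ there is a regular system on four nodes, with increasing intensities, in which $\alpha\not\to\beta\mid\{\beta,\gamma\}$. Three of its intensities are submodular, and the fourth satisfies $D_aD_bF^\gamma_t\le\varepsilon$. Moreover:

- **(a)** If $\varepsilon>0$, then $\alpha\to\beta$ is an edge and $\Delta(t)>0$ for all $t$, where $C=\{\beta,\gamma\}$.
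- **(b)** If $\varepsilon=0$, there is a $\mu$-connecting walk from $\alpha$ to $\beta$ given $\{\beta,\gamma\}$.

By (a), an arbitrarily small synergy at one node can destroy ancestral faithfulness in a purely excitatory system. By (b), saturation cannot be omitted from the second part of Corollary 13.

## 5 SCREENING FROM DATA

Let $N$ and $N'$ be independent replicates, and let $\sigma'$ denote first event times in $N'$. Put
$$\xi=N^\beta_{\sigma_C\wedge\sigma'_{C\alpha}\wedge T}-N^\beta_{\sigma_{C\alpha}\wedge\sigma'_C\wedge T}.$$
This pairwise comparison, in the style of Gehan (1965), has mean $\theta(\alpha,\beta\mid C)$. If $\beta\in C$, it depends only on first event times and takes values in $\{-1,0,1\}$.

Let $\mathcal T$ be a family of triples $(\alpha,\beta,C)$ within $O$, and let $B>0$ satisfy $B^2\ge\mathrm E(N^\beta_{\sigma_C\wedge T})^2$ for all of them. One may take $B=1$ if $\beta\in C$ throughout. One may take $B^2=MT+(MT)^2$ if the observed intensities are bounded by $M$.

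Given $2km$ replicates, form $k$ blocks of $m$ pairs, and let $\hat\theta$ be the median of the $k$ block means of $\xi$. The *silence test* accepts $\alpha\not\to\beta\mid C$ if $\hat\theta\le2B/\sqrt m$.

**Theorem 16.** Let $0<\eta<1$, and let $k\ge8\log(|\mathcal T|/\eta)$ be odd. In a submodular system, the following hold with probability at least $1-\eta$, simultaneously for all triples in $\mathcal T$.

- **(a)** If $\alpha\not\to\beta\mid C$, and in particular if $\alpha\perp_\mu\beta\mid C$, the test accepts.
- **(b)** If the test accepts, then $\theta(\alpha,\beta\mid C)\le4B/\sqrt m$. The same bound then holds for the left side of (3) if the observed intensities are bounded by $M$, and for the right side of (4) for every strong connection.

The statement is simultaneous, so the tests may be chosen adaptively. With bounded observed intensities, every deleted edge comes with a bound on a causal effect.

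A *simple screening algorithm* starts from the complete graph on $O$ and deletes an edge $\alpha\to\beta$, $\alpha\ne\beta$, when it accepts some statement $\alpha\not\to\beta\mid C$. The CS algorithm of Mogensen (2020) is an example. It uses at most $2n(n-1)$ tests, where $n=|O|$.

**Corollary 17.** Consider a submodular system with intensities at most $M$ and indegrees at most $d$. Suppose that every edge of the parent graph arises from a $(\kappa,0,\tau)$-strong directed path with hidden interior and at most $\ell$ edges. Run a simple screening algorithm with the silence test and conditioning sets of size at most $s$. Put
$$t_0=\min\Big\{\tau,\ \frac1{M\big(s+(\ell+1)(d+1)\big)}\Big\},\qquad\theta_0=\frac{(\kappa t_0)^{\ell+1}}{27^{\ell+2}(\ell+1)!}.$$
Let $m>16B^2/\theta_0^2$, and let $k\ge8\log(n^{s+2}/\eta)$ be odd. With probability at least $1-\eta$, the output contains the parent graph and omits every edge for which a $\mu$-separating set was tried.

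With the other parameters fixed, the number of replicates is $O(\log n)$ for bounded $s$, and $O(n^{2\ell+3}\log n)$ for the CS algorithm. Neither bound depends on the number of hidden processes.

## 6 DISCUSSION

In a submodular system, conditioning on silence leaves the process excitatory. No contribution to the silence contrast is then negative, so one strong connection suffices to bound it from below. This replaces an assumption about cancellations in the whole network by a shape constraint on each intensity.

The constraint excludes inhibition and links with a convex part. Proposition 15 shows that excitation alone cannot replace it. Our finite-sample results use independent replicates from an empty history; for stationary processes we have proved faithfulness only. The constants in (4) are not optimized, and the sample sizes in Corollary 17 are not meant as practical recommendations. Finally, the results make each test reliable, but they do not reduce the number of tests needed for complete learning.

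---

# Supplementary material

We first collect standard facts, then describe the process conditioned on silence, and finally prove the results of the paper. A statement about time $t$ involves only the process up to $t$. We therefore fix $t$ and take $E=(0,t]\times V$ unless stated otherwise. In sums over $v$ at time $s$, the letter $e$ denotes $(s,v)$.

## 7 PRELIMINARIES

**Densities.** Let $\mathrm de$ be Lebesgue measure times counting measure. Let $\nu$ be the measure on configurations that equals $\mathrm de_1\cdots\mathrm de_j/j!$ on those with $j$ points. The process with mechanism $G$ has $\nu$-density
$$\prod_{e\in x}G(e,x)\,\exp\Big(-\int_EG(e,x)\,\mathrm de\Big)\tag{5}$$
(Jacod, 1975). Put $K_C(x)=\int_0^t\sum_{\gamma\in C}F^\gamma_s(x)\,\mathrm ds$. By (5), for $f\ge0$,
$$\mathrm E\big[f(N)1\{\sigma_C\ge t\}\big]=\mathrm E_C\big[f(N)\exp(-K_C(N))\big].\tag{6}$$

**Comparison and association.** Take a unit-rate Poisson process on $E\times(0,\infty)$. The process with mechanism $G$ is obtained by keeping, in order of time, the points $(e,y)$ with $y\le G(e,N)$ (Brémaud and Massoulié, 1996). Linear growth gives $\mathrm E|N|<\infty$. If $G(e,x)\le G'(e,x')$ whenever $x\le x'$, induction over the points gives $N\le N'$.

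A law is *associated* if $\mathrm E[fg]\ge\mathrm Ef\,\mathrm Eg$ for all bounded increasing $f,g$. By monotone convergence the inequality then holds for all nonnegative increasing $f,g$. Poisson processes are associated (Last and Penrose, 2018, Theorem 20.4). A process with a bounded increasing mechanism is an increasing function of a Poisson process, so it too is associated.

**Truncation.** If $F$ defines a submodular system, so does $F\wedge M$. In the construction above, the truncated process is at most $N$, and it equals $N$ once $M\ge c(1+|N|)$. As $M\to\infty$ its law therefore converges in total variation. Its functions $p_C$ and $h_C$ converge by dominated convergence.

**Backward equation.** For a bounded mechanism $G$ and bounded $f$, let $S^G_sf(x)=\mathrm Ef(x+Y)$, where $Y$ has mechanism $(e,y)\mapsto1\{t_e>s\}G(e,x+y)$. Here $x$ may have points after $s$. Conditioning on the first point of $Y$ shows that $s\mapsto S^G_sf(x)$ is absolutely continuous, with $S^G_tf=f$ and
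$$-\partial_sS^G_sf(x)=\sum_vG(e,x)\,D_eS^G_sf(x)\quad\text{for a.e. }s.\tag{7}$$
If $G$ is increasing, comparison shows that $S^G_s$ preserves increasing functions.

**Lemma 18 (Maximum principle).** Let $(q_i)$ be a uniformly bounded family of absolutely continuous functions on $[s_0,t]$ with $q_i(t)\le0$, and put $\bar q=\sup_iq_i^+$. Suppose that there is a constant $c$ such that, for every $i$, $-q_i'\le c\bar q$ almost everywhere on $\{q_i>0\}$. Then $\bar q=0$.

*Proof.* We have $q_i^+(s)=\int_s^t(-q_i')1\{q_i>0\}$. If $A$ bounds the family, induction gives $\bar q(s)\le A\,(c(t-s))^j/j!$ for every $j$. ∎

## 8 CONDITIONING ON SILENCE

For a bounded submodular system, put $G((s,v),x)=1\{v\notin C\}F^v_s(x)$ and
$$\Phi_s=-\log S^G_s\exp(-K_C),\qquad\zeta(e,x)=\exp\big(-D_e\Phi_{t_e}(x)\big).$$
The function $K_C$ is bounded, increasing and submodular. Hence $\Phi_s$ is bounded and increasing, and $0<\zeta\le1$.

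Let $\pi_s(x)$ be the probability that the process with mechanism $(e,y)\mapsto1\{t_e>s\}F(e,x+y)$ has no $C$-event. The part of $K_C$ accumulated up to time $s$ is unaffected by events at or after $s$. Thus (6) gives
$$\zeta(e,x)=\pi_{t_e}(x+e)/\pi_{t_e}(x).\tag{8}$$

The preservation of submodularity in the next lemma corresponds to Fact II in the proof of Liggett's theorem.

**Lemma 19.** In a bounded submodular system, every $\Phi_s$ is submodular. Given $\sigma_C\ge t$, the process has the increasing mechanism
$$r(e,x)=G(e,x)\,\zeta(e,x_{<t_e})\le F(e,x),$$
where $x_{<s}$ is the part of $x$ before $s$. In any submodular system, bounded or not, the law of $N$ given $\sigma_C\ge t$ is associated.

*Proof.* Put $w=1-\zeta$. By (7),
$$-\partial_s\Phi_s(x)=\sum_vG(e,x)\,w(e,x),\qquad\Phi_t=K_C.\tag{9}$$

Fix $e,x,a,b$. Use the subscripts $0,a,b,ab$ for evaluation at $x$, $x+a$, $x+b$ and $x+a+b$. Since $G_{ab}\le G_a+G_b-G_0$ and $w_{ab}\ge0$,
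$$D_aD_b(Gw)\le(G_a-G_0)(w_b-w_0)+(G_b-G_0)(w_{ab}-w_b)+G_a\,D_aD_bw.\tag{10}$$

Put $\rho=\big(D_aD_b\Phi_s(x+e)-D_aD_b\Phi_s(x)\big)^+$. We claim that
$$w_a\le w_0\ \text{ and }\ w_b\le w_0\quad\Longrightarrow\quad D_aD_bw\le2\rho.\tag{11}$$
Indeed, in this case $(\zeta_a-\zeta_0)(\zeta_b-\zeta_0)\ge0$. Therefore
$$y:=\zeta_a+\zeta_b-\zeta_0\le\zeta_a\zeta_b/\zeta_0\le\exp(\rho)\,\zeta_{ab}.$$
As $0<y\le2$, we get $D_aD_bw=y-\zeta_{ab}\le(1-\exp(-\rho))\,y\le2\rho$.

Apply Lemma 18 to the family $q_{x,a,b}(s)=D_aD_b\Phi_s(x)$, which is nonpositive at $s=t$. Adding one event increases $D_e\Phi_s$ by at most $\bar q$. It therefore increases $w$ by at most $\bar q$.

Suppose that $q_{x,a,b}(s)>0$, so that $\rho\le\bar q$. If the hypothesis of (11) holds, then $D_aD_bw\le2\bar q$. If it fails, say because $w_a>w_0$, then $D_aD_bw\le w_{ab}-w_b\le\bar q$. By (9) and (10),
$$-q_{x,a,b}'\le4|V|(\sup F)\,\bar q.$$
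Hence $\bar q=0$, and $\Phi_s$ is submodular. It follows that $\zeta$ and $r$ are increasing.

Next fix a configuration $x$ with distinct times, and follow $s\mapsto\Phi_s(x_{\le s})$ from $0$ to $t$. At $e\in x$ it jumps by $-\log\zeta(e,x_{<t_e})$. Between points, (9) shows that its derivative is $-\sum_v(G-r)(e,x)$. Hence
$$\exp\big(\Phi_0(0)-K_C(x)\big)=\prod_{e\in x}\zeta(e,x_{<t_e})\,\exp\Big(\int_E(G-r)(e,x)\,\mathrm de\Big).$$
Multiplying by the density (5) for $G$ gives, on the right, the density for $r$. On the left it gives the conditional density, by (6).

The conditional law is thus associated when $F$ is bounded. Association is preserved under limits in total variation, so truncation gives the last claim. ∎

## 9 PROOFS

*Proof of Proposition 4.* Let $W=\mathrm{an}(C\alpha\cup\mathrm{pa}(\beta))$. This set is closed under taking parents. By (5), the density of $N^W$ is a product over $v\in W$ of factors that depend only on the family $\{v\}\cup\mathrm{pa}(v)$.

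Join two nodes of $W\setminus C$ if they lie in a common family, and let $R$ be the component of $\alpha$. The factorization makes $N^R$ and $N^{W\setminus R}$ conditionally independent given $N^C$. If $R$ contains no parent of $\beta$, then $\lambda^\beta_t$ is a function of $N^{W\setminus R}$, and local independence follows.

Otherwise take a chain in $R$ from $\alpha$ to a parent of $\beta$. Replace each link by an edge, or by $u\to v\leftarrow u'$ with $v\in W$, and append the edge into $\beta$. The resulting walk has its noncolliders outside $C$ and its colliders in $W$.

A collider outside $\mathrm{an}(C)$ has a directed path avoiding $C$, either to $\alpha$ or to a parent of $\beta$. In the first case, replace the part of the walk before the collider by this path. In the second, replace the part after the collider by this path and the edge into $\beta$. Each replacement removes a collider and creates none. We end with a $\mu$-connecting walk, contrary to the hypothesis. ∎

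*Proof of Proposition 9.* Up to a null set, $\{\sigma_C\ge t\}$ is an atom of $\mathcal F^C_t$. For almost every $t$, local independence therefore makes $\mathrm E(\lambda^\beta_t\mid\mathcal F^{C\alpha}_t)$ equal to $h_C(t)$ on this event. On the smaller event $\{\sigma_{C\alpha}\ge t\}$, which has positive probability, it equals $h_{C\alpha}(t)$. ∎

*Proof of Theorem 10.* We couple the two ablations in three stages.

- Let $X$ be the process with $C\alpha$ ablated.
- Given $X=x$, let $Z$ be a Poisson process of $\alpha$-events with intensity $F^\alpha_s(x)$.
- Given $(X,Z)=(x,z)$, let $Y$ have the mechanism
$$G_{x,z}((s,v),y)=1\{v\notin C\}\big(F^v_s(x+z+y)-F^v_s(x)\big).$$

The product of the three densities has the form (5) for a process with three kinds of points. Its three intensities at $(s,v)$ add up to $1\{v\notin C\}F^v_s(W)$, where $W=X+Z+Y$. So $W$ is the process with $C$ ablated.

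Define
$$\psi(x,z)=\mathrm E\big[\exp\big(K_C(x)-K_C(x+z+Y)\big)\mid X=x,\,Z=z\big].$$
The mechanism $G_{x,z}$ is increasing in $y$ and, by submodularity, decreasing in $x$. By comparison, $Y$ decreases when $x$ increases. The difference $K_C(x+z+y)-K_C(x)$ is also increasing in $y$ and decreasing in $x$. Thus $\psi$ is increasing in $x$. So is
$$R(x)=\exp(K_{\{\alpha\}}(x))\,\mathrm E[\psi(x,Z)\mid X=x]=\int\psi(x,z)\prod_{e\in z}F(e,x)\,\nu(\mathrm dz),$$
where the integral is over configurations of $\alpha$-events.

Let $Q$ be the law of $N$ given $\sigma_{C\alpha}\ge t$. By (6), for $f\ge0$,
$$\mathrm E\big[f(X)\exp(-K_C(W))\big]=\mathrm E\big[f(X)\exp(-K_{C\alpha}(X))R(X)\big]=p_{C\alpha}(t)\int fR\,\mathrm dQ.$$
Taking $f=1$ gives $p_{C\alpha}(t)\int R\,\mathrm dQ=p_C(t)$. Now take $f=F^\beta_t$. Since $Q$ is associated by Lemma 19,
$$\mathrm E\big[f(X)\exp(-K_C(W))\big]\ge p_C(t)\,h_{C\alpha}(t).$$
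By (6) again, $\mathrm E[f(W)\exp(-K_C(W))]=p_C(t)h_C(t)$. Subtracting,
$$p_C(t)\big(h_C(t)-h_{C\alpha}(t)\big)\ge\mathrm E\big[\big(f(W)-f(X)\big)\exp(-K_C(W))\big].$$

The variable $f(W)-f(X)$ is nonnegative and has mean $\Delta(t)$, and $K_C(W)$ is finite. This proves the first assertions. Under the bound $M$ we have $K_C\le|C|Mt$ and $p_{C\alpha}(t)\ge\exp(-(|C|+1)Mt)$. Multiplying by $p_{C\alpha}(t)$ and integrating over $t$ gives (3). ∎

*Proof of Corollary 11.* Let $\Delta^v\ge0$ be the effect (2) with $v$ in place of $\beta$. Taking expectations in the linear intensity gives
$$\Delta^v\ge g^{v\alpha}*\mu_\alpha+\sum_{u\notin C\alpha}g^{vu}*\Delta^u,$$
where $*$ is convolution on $[0,\infty)$. Along a path with kernels $g_1,\dots,g_\ell$, this yields
$$\Delta(t)\ge\mu_\alpha\int_0^t(g_\ell*\cdots*g_1)(s)\,\mathrm ds.$$
By continuity of the kernels, the right side is positive once $t$ exceeds the sum of the delays. Theorem 10 gives $\theta>0$, and Proposition 9 completes the proof. ∎

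The proof of Theorem 12 uses the next lemma three times. Let $\mathcal X_U$ be the set of configurations without $U$-events.

**Lemma 20.** Suppose that $\Lambda t\le1$. Let $J_s(x)\ge0$ be uniformly bounded and absolutely continuous in $s\in[s_0,t]$. Suppose that, for each $x\in\mathcal X_U$, we have $J_t(x)\ge j\ge0$ and, for almost every $s$,
$$-\partial_sJ_s(x)\ge\omega(s)-\sum_vc_v(s,x)\big(J_s(x)-J_s(x+e)\big)^+.$$
Here $\omega$ and the $c_v$ are nonnegative and bounded, and $\sum_{v\in U}c_v\le2\Lambda$. Then
$$J_s(x)\ge\frac19\Big(j+\int_s^t\omega\Big)\qquad\text{for }x\in\mathcal X_U.$$

*Proof.* Put $H(s)=\exp(-2\Lambda(t-s))(j+\int_s^t\omega)$, so that $-H'\le\omega-2\Lambda H$. For $x\in\mathcal X_U$ put $q_x(s)=H(s)-J_s(x)$, and suppose that $q_x(s)>0$.

If $v\in U$, then $J_s(x)-J_s(x+e)\le J_s(x)\le H(s)$. If $v\notin U$, then $x+e\in\mathcal X_U$ and $J_s(x)-J_s(x+e)=q_{x+e}(s)-q_x(s)\le\bar q(s)$. Hence $-q_x'\le\bar q\sum_{v\notin U}c_v$. Lemma 18 gives $J_s(x)\ge H(s)$, and $\exp(-2)>1/9$. ∎

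*Proof of Theorem 12.* Fix $t\le t_0$, and put $\kappa'=\kappa/27$ and
$$\chi(t)=\mathrm{Cov}\big(\lambda^\beta_t,\,1\{\sigma_\alpha<t\}\mid\sigma_C\ge t\big)=\frac{p_{C\alpha}(t)}{p_C(t)}\big(h_C(t)-h_{C\alpha}(t)\big).$$
We will show that
$$\chi(t)\ge\frac{\kappa}{81}\,\frac{\big(\kappa'(t-L\delta)_+\big)^L}{L!}.\tag{12}$$
This suffices. The integrand defining $\theta$ is $p_C^2\chi$, and it is nonnegative on $(0,T]$ by Theorem 10. For $t\le t_0$ we have $p_C(t)\ge p_U(t)\ge\exp(-\Lambda t)\ge1/3$. Integrating (12) over $(0,t_0]$ then gives (4).

Truncation at a high level preserves Definition 6 and the bound $\Lambda$, and it creates no new parents. We may therefore assume that $F$ is bounded and use the notation of Section 8.

We record two facts about $x\in\mathcal X_U$. First, conditions (i)–(iii) hold at $x$ as they do at $0$, since $U$ contains the relevant parents. Second,
$$\zeta(e,x)\ge1/3.\tag{13}$$
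Indeed, $\zeta(e,x)\ge\pi_{t_e}(x+e)$ by (8). The process defining $\pi_{t_e}(x+e)$ has total intensity at most $\Lambda$ in $U\supseteq C$ until its first $U$-event.

Define $\Gamma_0(s)=1\{s<t-\delta\}$ and $\Gamma_k(s)=\big(\kappa'(t-s-(k+1)\delta)_+\big)^k/k!$ for $k\ge1$. Then
$$\Gamma_j\Gamma_k\ge\Gamma_{j+k},\qquad\kappa'\int_{(s+\delta)\wedge t}^t\Gamma_k=\Gamma_{k+1}(s).\tag{14}$$

**Step 1: events upstream of a common sink interact.** Put $I^{ab}_s=-D_aD_b\Phi_s$, which is nonnegative by Lemma 19. Suppose that $u$ and $u'$ have directed walks to the same sink $\gamma$, of lengths $i,j\ge1$. Suppose also that these walks use edges of the connection and meet $C$ only in their last node. We claim that
$$I^{ab}_s(x)\ge\Gamma_{i+j-1}(s)\tag{15}$$
for $x\in\mathcal X_U$, whenever $a$ is a $u$-event and $b$ is a $u'$-event, both at times at most $s$.

Write $I=I^{ab}$, and let the time $s'$ range over $[s,t]$. Since $w$ is decreasing, (11) applies and the middle term of (10) is nonpositive. So (9) gives
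$$-\partial_{s'}I_{s'}(x)\ge\sum_v(G_a-G_0)(\zeta_b-\zeta_0)-\sum_v2G_a\big(I_{s'}(x)-I_{s'}(x+e)\big)^+.$$
Every term in the first sum is nonnegative, and $\sum_{v\in U}2G_a\le2\Lambda$. We now use induction on $i+j$.

If $i=j=1$, condition (iii) and submodularity give $I_t(x)=-D_aD_bK_C(x)\ge\kappa(t-s-\delta)_+$. Lemma 20 with $\omega=0$ gives (15).

Otherwise we may assume by symmetry that $i\ge2$. Let $v\notin C$ be the successor of $u$ on its walk. For $e=(s',v)$ with $s'>s+\delta$, condition (ii) gives $G_a-G_0\ge\kappa$. By (13) and the induction hypothesis,
$$\zeta_b-\zeta_0=\zeta_0\big(\exp(I^{eb}_{s'}(x))-1\big)\ge\tfrac13\Gamma_{i+j-2}(s').$$
Lemma 20 and (14) give (15).

**Step 2: excitation in the conditioned process.** Let $u,v\notin C$ be nodes of the connection. Say that *$u$ excites $v$ at cost $k$* if
$$D_ar(e,x)\ge\tfrac\kappa3\,\Gamma_{k-1}(t_e)$$
for every $x\in\mathcal X_U$, every $v$-event $e$, and every $u$-event $a$ before $t_e-\delta$. With $\zeta_0$ and $\zeta_a$ now evaluated at $x_{<t_e}$ and $x_{<t_e}+a$, condition (i) and (13) give
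$$D_ar(e,x)=(G_a-G_0)\zeta_a+G_0(\zeta_a-\zeta_0)\ge\tfrac13(G_a-G_0)+\tfrac\kappa3I^{ae}_{t_e}(x_{<t_e}).$$
By (ii), an edge $u\to v$ of the connection gives excitation at cost $1$. By (15), two nodes as in Step 1 excite each other at cost $i+j$.

**Step 3: propagation.** Write $S_s=S^r_s$. Say that a bounded increasing function $f$ *responds to $v$ at cost $k$* if $D_aS_sf(x)\ge\Gamma_k(s)$ for all $s$, all $x\in\mathcal X_U$, and all $v$-events $a$ with $t_a\le s$.

For $J_s=D_aS_sf\ge0$, equation (7) gives
$$-\partial_sJ_s(x)=\sum_vD_ar(e,x)\,D_eS_sf(x)+\sum_vr(e,x+a)\big(J_s(x+e)-J_s(x)\big).$$
The terms of the first sum are nonnegative, and $r\le F$, so Lemma 20 applies. Suppose that $u$ excites $v$ at cost $j$ and that $f$ responds to $v$ at cost $k$. For a $u$-event $a$, we may then take $\omega=\frac\kappa3\Gamma_{j-1}\Gamma_k$ after time $t_a+\delta$ and $\omega=0$ before. By (14), $f$ responds to $u$ at cost $j+k$.

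Let $u^*\to\beta$ be the last edge of the walk, and put
$$f=(9/\kappa)F^\beta_t,\qquad g(x)=9\cdot1\{x\text{ contains an }\alpha\text{-event}\}.$$
Lemma 20 with $\omega=0$ shows that $f$ responds to $u^*$ at cost $0$, by (ii). It also shows that $g$ responds to $\alpha$ at cost $0$, because $\alpha\in U$.

Without its last edge, the walk has the form
$$\alpha\leftarrow\cdots\leftarrow v_0\to\cdots\to c_1\leftarrow\cdots\leftarrow v_1\to\ \cdots\ \to c_l\leftarrow\cdots\leftarrow v_l\to\cdots\to u^*,$$
where $c_1,\dots,c_l$ are its colliders and $l\ge0$. The first and last directed pieces may be trivial. All positions other than the colliders are outside $C$.

Both $v_{i-1}$ and $v_i$ lead through $c_i$ to its sink, so $v_{i-1}$ excites $v_i$. We thus have a chain of excitations from $v_0$ to $\alpha$, and another from $v_0$ through $v_1,\dots,v_l$ to $u^*$. Their costs count each edge of the shortened walk once and each edge of the attached paths twice. Hence $f$ and $g$ both respond to $v_0$, at costs that sum to $L-1$.

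**Step 4: the covariance.** Let $J_s=S_s(fg)-S_sf\,S_sg$. This is nonnegative by association. By (7),
$$-\partial_sJ_s(x)=\sum_vr(e,x)\big[D_eS_sf(x)\,D_eS_sg(x)+J_s(x+e)-J_s(x)\big].$$
For $x\in\mathcal X_U$ we have $r((s,v_0),x)\ge\kappa/3$, by (i) and (13). So Lemma 20 applies with $\omega=\frac\kappa3\Gamma_{L-1}$, and
$$J_0(0)\ge\kappa'\int_0^t\Gamma_{L-1}=\frac{\big(\kappa'(t-L\delta)_+\big)^L}{L!}.$$
By Lemma 19, $J_0(0)=81\chi(t)/\kappa$. This proves (12). ∎

*Proof of Corollary 13.* Every $\mu$-connecting walk extends to a connection. Take $U=V$, fix a $\tau$ that serves in Definition 7, and choose $0<\delta<t_0/L$. Regularity gives (i) and (ii) for some $\kappa>0$. If the walk has no colliders, (iii) is void. If $C\subseteq O$ and the nodes of $O$ are saturating, (iii) holds after decreasing $\kappa$. In either case Theorem 12 gives $\theta>0$. Propositions 4 and 9 give the remaining implications. ∎

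*Proof of Proposition 14.* Let $M$ bound $F$, and let $A$ be the length of its memory. Suppose that there is a $\mu$-connecting walk of the relevant kind. As in the previous proof, (12) gives a time $t$ with $\chi(t)>0$ for the process started from an empty history.

In the stationary process, let $f=\lambda^\beta_0$, and let $g$ indicate an $\alpha$-event in $(-t,0)$. Local independence and stationarity would give $\mathrm{Cov}(f,g\mid\mathcal F^C_0)=0$ almost surely.

For $W>t+A$, let $Z_W$ be the event that $C$ is silent on $(-W,0]$. It has positive probability. Let $Q_x$ be the law of the process on $(-W,0]$, given $Z_W$ and the full history $x$ up to $-W$. By Lemma 19 and (8), all $Q_x$ are generated by the same increasing rule $r\le M$, which depends only on the events in the preceding $A$ time units.

Construct all these processes from one Poisson process on $(-W,0]\times V\times(0,M]$. They agree after its first gap of length $A$. As $W\to\infty$, such a gap occurs before $-t-A$ with probability tending to one. On $Z_W$, the conditional law given $\mathcal F^C_0$ is a mixture of the $Q_x$. Since $f$ and $g$ are bounded, uniformly on $Z_W$,
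$$\mathrm{Cov}(f,g\mid\mathcal F^C_0)=\mathrm{Cov}_{Q_0}(f,g)+o(1).$$

Under $Q_0$, condition on the history up to $-t$. The conditional means of $f$ and $g$ are increasing in that history, so their covariance is nonnegative. The conditional covariance is nonnegative too. It equals $\chi(t)$ if there are no events in $[-t-A,-t]$. Therefore
$$\mathrm{Cov}_{Q_0}(f,g)\ge\exp(-|V|MA)\,\chi(t)>0.$$
For large $W$ this contradicts local independence. ∎

*Proof of Proposition 15.* Let $V=\{\alpha,\beta,\gamma,u\}$. Let $A_t$ indicate an $\alpha$-event before $t$, let $Y_t$ indicate a $u$-event before $t$, and let $H_t$ indicate a $\beta$- or $\gamma$-event before $t$. For $\sigma\in[0,\infty]$, let $y(\cdot,\sigma)$ solve
$$y'=(1-y)\big(1-(2+\varepsilon1\{t>\sigma\})\,y\big),\qquad y(0)=0.$$
Put $c(t,\sigma)=y(t,\infty)-y(t,\sigma)$. This function is continuous. By comparison of solutions, it takes values in $[0,1)$, decreases in $\sigma$, and vanishes for $\sigma\ge t$. For $\sigma<t$ it is positive if $\varepsilon>0$ and zero if $\varepsilon=0$. Define
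$$\lambda^\alpha_t=\lambda^u_t=1,\qquad\lambda^\gamma_t=1+A_t+Y_t+\varepsilon A_tY_t,$$
$$\lambda^\beta_t=\min\{3,\ 1+Y_t+c(t,\sigma_\alpha)+3H_t\}.$$

The term $c(t,\sigma_\alpha)$ is the maximum of $c(t,s)$ over the times $s$ of $\alpha$-events, so it is increasing and submodular. Hence so is $\lambda^\beta_t$. The intensity $\lambda^\gamma_t$ is increasing, with second differences at most $\varepsilon$. Regularity follows from continuity of $c$ and compactness.

Condition on the path of $\alpha$, and let $z_i(t)$ be the probability that $H_t=0$ and $Y_t=i$. With $k(t)=2+A_t+c(t,\sigma_\alpha)$,
$$z_0'=-(1+k)z_0,\qquad z_1'=z_0-(k+2+\varepsilon A_t)z_1.$$
It follows that $z_1/(z_0+z_1)=y(t,\sigma_\alpha)$. Thus $\mathrm E(\lambda^\beta_t\mid\mathcal F^{\{\alpha,\beta,\gamma\}}_t)$ equals $3$ on $\{H_t=1\}$. On $\{H_t=0\}$ it equals
$$1+y(t,\sigma_\alpha)+c(t,\sigma_\alpha)=1+y(t,\infty).$$
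This proves $\alpha\not\to\beta\mid\{\beta,\gamma\}$.

If $\varepsilon>0$, then $\alpha\to\beta$ is an edge and $\Delta(t)=\mathrm E\,c(t,\sigma_\alpha)>0$. If $\varepsilon=0$, the walk $\alpha\to\gamma\leftarrow u\to\beta$ is $\mu$-connecting given $\{\beta,\gamma\}$. ∎

*Proof of Theorem 16.* Given $N'$, the process $t\mapsto1\{t\le\sigma_C\wedge\sigma'_{C\alpha}\}$ is predictable. The first term of $\xi$ therefore has mean $\int_0^Tp_Ch_Cp_{C\alpha}$. Likewise the second has mean $\int_0^Tp_{C\alpha}h_{C\alpha}p_C$. So $\mathrm E\xi=\theta$. Both terms lie between $0$ and $N^\beta_{\sigma_C\wedge T}$, so $\mathrm E\xi^2\le B^2$.

The rest is the standard median-of-means argument. By Chebyshev's inequality, a block mean is farther than $2B/\sqrt m$ from $\theta$ with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the blocks with probability at most $\exp(-k/8)$. A union bound gives $|\hat\theta-\theta|\le2B/\sqrt m$ throughout $\mathcal T$ with probability at least $1-\eta$.

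On this event, (a) follows from Propositions 4 and 9. Part (b) follows from the triangle inequality and Theorems 10 and 12. ∎

*Proof of Corollary 17.* There are at most $n^{s+2}$ triples with $|C|\le s$. Let $\alpha\to\beta$ be an edge of the parent graph. Its strong path has hidden interior, so it is a connection of size at most $\ell$ given any $C\subseteq O\setminus\{\alpha\}$.

For $|C|\le s$, Theorem 12 applies with $\Lambda=M(s+(\ell+1)(d+1))$. Since $\kappa\le M$, we have $\kappa t_0\le1$, so the bound (4) decreases with $L$. Hence
$$\theta(\alpha,\beta\mid C)\ge\theta_0>4B/\sqrt m.$$
On the event in Theorem 16, no test deletes this edge, and every test of a $\mu$-separating set accepts. ∎
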